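# Separability of Post-Nonlinear Mixtures: Counterexamples and a Sign Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—The separability lemma of Taleb and Jutten concerns post-nonlinear (PNL) mixtures of sources whose densities vanish somewhere. We show that it fails even for smooth bounded sources and smooth distortions. For every mixing matrix, independent outputs can be distorted. For every positive mixing matrix they can remain mixed, and no method can guarantee a fixed positive correlation with each source. We then prove a replacement, for $C^1$ diffeomorphic distortions and for sources that either have continuous densities with a zero, or are atomless and not supported on the whole line. With two sources and two sensors, independence always implies separation up to monotone distortion if and only if $a_{11}a_{12}a_{21}a_{22}\le0$. In any dimension, a source is recovered for every choice of interfering columns spanning a given subspace if and only if no vector of that subspace has the sign pattern of its own column. As a consequence, when every sensor receives every source, the signs of the mixing coefficients can guarantee the separation of $n$ sources with $2^{n-1}$ sensors, and not with fewer.**

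***Index Terms*—Identifiability, optimal transport, post-nonlinear mixtures, relative gain array, source separation.**

## I. Introduction

In a post-nonlinear mixture, $n$ independent sources are combined by a matrix $A$, and each of $p$ sensors then applies an unknown invertible distortion. A separating system compensates each sensor and unmixes the result so that its outputs become independent. The question is whether these outputs must be the sources.

Taleb and Jutten [11, Lemma 1] answered yes for $p=n$, up to scale, order and translation. They assume that $A$ has at least two nonzero entries per row or per column, and that every source density has a zero. They name bounded and discrete signals as the natural cases.

Babaie-Zadeh *et al.* [2] and Theis and Gruber [12] later gave geometric proofs for bounded sources and analytic distortions. Achard and Jutten [1] stated a theorem without boundedness, to which Zhang and Hyvärinen [13] found counterexamples. Those come from causal models with triangular $2\times2$ matrices, which the lemma of [11] excludes. Lyu and Fu [9] remove the distortions by using additional sensors.

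In this paper, we show that the lemma of [11] fails within its own hypotheses, in particular for a digital symbol with bounded additive jitter. The outputs then remain mixed for open sets of matrices with no zero entry. We also prove a separability theorem that requires neither analytic distortions nor connected supports, and that covers sources without densities. Its hypothesis concerns the signs in $A$.

This hypothesis is necessary and sufficient for two sources. For more sources it is optimal in the senses listed in Theorem 3, although we do not prove it necessary for each individual matrix.

Section II presents the model and identifies the linear stage. Section III constructs the spurious solutions. Section IV gives the separability theorem and shows how far it can be improved. The proofs are in the Appendix.

## II. Post-Nonlinear Mixtures

### A. The Model

Let $p\ge n\ge2$, and let $A$ be a $p\times n$ matrix of rank $n$ with columns $a_1,\dots,a_n$. The observation is
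$$e_i=f_i(x_i),\qquad x=As,$$
where $s$ has independent components. We call the sources *admissible* if one of the following holds.

- **(S1)** Each $s_j$ has a density that is continuous on $\mathbb R$ and vanishes somewhere.
- **(S2)** Each $s_j$ has no atom, and its support is not all of $\mathbb R$.

Case (S1) is the hypothesis of [11] for continuous densities. Case (S2) contains all bounded atomless sources.

Let $g_i$ be the compensation of sensor $i$, and put $h_i=g_i\circ f_i$. A *solution* consists of $C^1$ diffeomorphisms $h_i$ of $\mathbb R$, a $p\times n$ matrix $A'$ of rank $n$, and outputs $y$ with independent components, such that
$$h(As)=A'y\quad\text{almost surely.}\tag{1}$$
For $p=n$, this is the structure $y=Bg(e)$ of [11], with $B=A'^{-1}$.

A solution *separates* if, after renumbering the outputs, each $y_k$ is a strictly monotone function of $s_k$. The matrix $A$ is *safe* if every solution separates, for all admissible sources.

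We write $\operatorname{sgn}v\in\{-1,0,1\}^p$ for the sign pattern of a vector $v$. The $j$th coordinate vector is $\mathbf e_j$, and $s_{-k}$ is $s$ without its $k$th component.

### B. The Linear Stage

*Lemma 1:* For admissible sources, any solution can be brought to the form
$$h(As)=Ay,\qquad h_1,\dots,h_p\ \text{increasing},\tag{2}$$
by rescaling the $h_i$ and by rescaling and renumbering the outputs. ■

The proof examines a corner of the support, in the spirit of [2] and [12]. The mixing matrix is therefore identified, up to row scales and the scale and order of its columns. In a linear mixture this would identify the sources. We now show that in a PNL mixture it does not.

## III. Spurious Solutions

### A. An Example

Let $\beta$ be a fair bit in $\{0,1\}$, and let $\xi_1,\xi_2$ have smooth densities supported in $[-1,1]$, all three being independent. Take
$$A=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad s=(8\beta+\xi_1,\ \xi_2)^T.$$
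If $\beta=0$, both $x_1$ and $x_2$ lie in $[-3,3]$. If $\beta=1$, then $x_1\in[13,19]$ and $x_2\in[5,11]$.

Choose smooth increasing diffeomorphisms $h_1,h_2$ equal to the identity on $[-3,3]$, with $h_1(t)=t-8$ on $[13,19]$ and $h_2(t)=t+8$ on $[5,11]$. Then
$$y=A^{-1}h(As)=(\xi_1,\ 8\beta+\xi_2)^T.$$
All hypotheses of the lemma of [11] hold, and the outputs are independent. Yet the bit has moved from the first source to the second output.

### B. General Construction

The example works because each sensor can read the bit by itself. Let $d$ and $d'$ be random vectors in $\mathbb R^n$ on a finite probability space. We call them *order equivalent* if, for all outcomes $\omega,\omega'$,
$$\operatorname{sgn}A\big(d(\omega)-d(\omega')\big)=\operatorname{sgn}A\big(d'(\omega)-d'(\omega')\big).$$

*Lemma 2:* If $d$ and $d'$ are order equivalent, there are $\rho>0$ and increasing $C^\infty$ diffeomorphisms $h_i$ of $\mathbb R$ such that
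$$h\big(A(d+\xi)\big)=A(d'+\xi)\qquad\text{whenever }\max_j|\xi_j|\le\rho.\quad■$$

*Theorem 1:* The following hold with $C^\infty$ compactly supported source densities and $C^\infty$ distortions.

**(a)** For every $A$, there are sources and a solution with an output that is not an affine function of any source.

**(b)** If $\operatorname{sgn}a_k=\pm\operatorname{sgn}a_l$ for some $k\ne l$, then $A$ is not safe. Moreover, for every $\delta>0$ there are finitely many PNL mixtures with matrix $A$ and sources $s^{(r)}$ that produce the same observation $e$ and have the following property. For any estimates $\hat s_1,\dots,\hat s_n$ of finite nonzero variance, some $r$ satisfies
$$\max_j\big|\operatorname{corr}(\hat s_j,s_l^{(r)})\big|\le\delta.\tag{3}$$

**(c)** Suppose that a $p\times n$ matrix $A^0$ and a vector $v$ satisfy $A^0v=0$ and
$$\sum_j a^0_{ij}v_jz_j\ne0\quad\text{for all }i\text{ and all nonconstant }z\in\{-1,0,1\}^n.\tag{4}$$
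Then no matrix of rank $n$ in some neighborhood of $A^0$ is safe.

In (b) and (c), the nonseparating solution has an output that is not a function of any single source. ■

### C. Discussion

Part (a) explains why the definition of safety must allow monotone distortion.

Part (b) applies to every positive matrix, however weak its off-diagonal entries. By (3), the residual crosstalk $E[(\hat s-s)^2]$ between standardized signals is at least $2-2\delta$ in the worst case. An estimate unrelated to the data achieves $2$. The bound holds even with $A$ known and unlimited data.

The distortions in these examples are not analytic, so there is no conflict with [2] or [12]. The argument of [11] breaks where it concludes that a hypersurface on which the density vanishes is parallel to a coordinate hyperplane. This need not hold when the zero set has an interior.

The difficulty persists for positive densities. In the mixtures of (b), replace the jitter $\xi$ by white Gaussian noise of variance $\sigma^2$ and keep the distortions fixed. By Lemma 2 and the union bound, their records of $N$ samples coincide with probability at least $1-2nN e^{-\rho^2/2\sigma^2}$. Distinguishing them therefore takes a number of samples exponential in $1/\sigma^2$.

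## IV. Separability

### A. The Sign Condition

*Lemma 3:* For a nonzero vector $\alpha\in\mathbb R^p$ and a subspace $V$, the following are equivalent.

- No $v\in V$ has $\operatorname{sgn}v=\operatorname{sgn}\alpha$.
- Some $b\perp V$ satisfies $b^T\alpha=1$ and $\alpha_ib_i\ge0$ for all $i$. ■

We then say that $\alpha$ is *sign-isolated* from $V$.

Suppose that $p=n$, $\alpha=a_k$, and $V$ is spanned by the other columns. Then $b$ is the $k$th row of $A^{-1}$, and the condition becomes
$$r_{ik}:=a_{ik}(A^{-1})_{ki}\ge0,\qquad i=1,\dots,n.\tag{5}$$
The matrix $(r_{ik})$ is Bristol's relative gain array [3] from process control. Each of its columns sums to one.

The next lemma is the main step. It makes no assumption on the source distributions, not even on their moments.

*Lemma 4:* Let $s$ and $y$ each have independent components and satisfy (2), where the $h_i$ are increasing homeomorphisms of $\mathbb R$. Let $R$ be a set of indices, possibly empty, and let $k\notin R$. Assume the following.

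- For $j\in R$, $y_j=F_j(s_j)$ with $F_j$ an increasing homeomorphism.
- $a_k$ is sign-isolated from the span of the $a_j$ with $j\notin R\cup\{k\}$.

Then $y_k=F_k(s_k)$ almost surely, where
$$F_k(t)=\frac{h_i(a_{ik}t+c)-c'}{a_{ik}}\tag{6}$$
for some $i$ with $a_{ik}\neq0$ and some constants $c,c'$. ■

The proof adapts a known fact from optimal transport: a gradient of a convex function that carries one product law to another acts separately on the factors [7], [8], [10]. Our observation is that the filter $b$ supplies weights $b_i/a_{ik}\ge0$ that make $a_k$ orthogonal to the interference. Since $h$ acts componentwise, it is the gradient of a convex function for any such weights.

We say that $A$ satisfies the *sign condition* if its columns can be ordered so that each is sign-isolated from the span of the later ones.

*Theorem 2:* If $A$ satisfies the sign condition, then $A$ is safe. More precisely, for admissible sources every solution has $y_k=F_k(s_k)$ after renumbering, with $F_k$ a $C^1$ diffeomorphism. If source $k$ shares a sensor with another source, then $F_k'$ is constant on the support of $s_k$. ■

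Such a source is thus recovered up to an affine map when its support is an interval. When its support is a finite union of intervals, the only further indeterminacy is the width of the gaps. This is the indeterminacy exhibited in Theorem 1(a).

The sign condition holds for matrices with orthogonal columns, for square triangular matrices, and for square matrices with a nonnegative relative gain array.

### B. Sharpness

*Theorem 3:*

**(a) Two sources.** A $p\times2$ matrix of rank two is safe if and only if $\operatorname{sgn}a_1\ne\pm\operatorname{sgn}a_2$. For $p=2$, this means
$$a_{11}a_{12}a_{21}a_{22}\le0.$$

**(b) One source among $n$.** Let $V\subset\mathbb R^p$ have dimension $n-1$, and let $\alpha\notin V$. Consider all $A$ with $a_1=\alpha$ whose other columns span $V$. The vector $\alpha$ is sign-isolated from $V$ if and only if, for all such $A$, all admissible sources and all solutions, some output is a strictly monotone function of $s_1$.

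**(c) Known polarities.** Let $\Sigma\in\{-1,1\}^{p\times n}$. Every matrix of rank $n$ with sign pattern $\Sigma$ is safe if and only if each vector of $\{-1,1\}^n$ is, up to sign, a row of $\Sigma$. The smallest possible $p$ is therefore $2^{n-1}$.

**(d) Three sources.** Let $A$ be a $3\times3$ matrix with no zero minor. It satisfies the sign condition if and only if all matrices whose minors have the same signs as those of $A$ are safe.

**(e) Random mixtures.** Let the entries of $A$ be i.i.d. with a symmetric density. Then $A$ is unsafe on an event of probability $2^{1-p}$, and safe outside an event of probability at most
$$2^{1-p}\sum_{j=0}^{n-2}(n-1-j)\binom{p-1}{j}.\quad■\tag{7}$$

Exactly half of the random $2\times2$ matrices in (e) are safe. The matrix used in the experiments of [11] belongs to the safe half. For fixed $n$, the two bounds in (e) differ by a polynomial factor in $p$. For any fixed $\epsilon>0$ and $p\ge(2+\epsilon)n$, the bound (7) decreases exponentially in $p$.

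### C. The Independence Criterion

The algorithms of [11] minimize the mutual information $I(y)$ of the outputs. Under (5), and with a correct linear stage, this observable quantity bounds the leakage of the other sources into $y_k$.

*Proposition 1:* Let $p=n$, let the independent sources have densities, and let $y=A^{-1}h(As)$, where the $h_i$ are increasing $C^1$ diffeomorphisms. The outputs need not be independent. If (5) holds for column $k$, then
$$I(y_k;s_{-k})+I(s_k;y_{-k})\le I(y_k;y_{-k})\le I(y).\quad■$$

In linear mixtures with at most one Gaussian source, pairwise independence of the outputs suffices [5]. Theorem 2 cannot be improved in that direction, even for orthogonal $A$.

*Proposition 2:* Let $n\ge3$, and let $A$ have no zero entry. There are independent sources with $C^\infty$ compactly supported densities and $C^\infty$ diffeomorphisms $h_i$ for which (2) holds with pairwise independent outputs, one of which is not a function of any single source. ■

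### D. Finite Alphabets

Lemma 1 does not apply to discrete sources. For two sources, the same dichotomy follows from counting.

*Proposition 3:* Let $p=n=2$, and let $A$ have no zero entry. Consider nonconstant independent sources with finitely many values, strictly monotone $h_i$, and invertible $B$. Independence of the components of $y=Bh(As)$ always implies separation if and only if $a_{11}a_{12}a_{21}a_{22}<0$. ■

## V. Conclusion

For admissible sources, independence identifies the linear stage of a PNL mixture, but it may fail to identify the sources. Counting the nonzero entries of $A$ does not prevent this failure. The sign condition does, and it is exact for two sources and for one source against a given interference subspace.

For $n\ge3$, some individual matrices are covered by neither Theorem 1 nor Theorem 2, and we have not classified them. In particular, we do not know whether a large random square matrix is safe with high probability.

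## Appendix

### Proof of Lemma 1

With $^+$ denoting the pseudoinverse, define the $C^1$ maps
$$T(s)=A'^+h(As),\qquad S(y)=A^+h^{-1}(A'y).$$
They are mutually inverse homeomorphisms between the closed sets
$$M=\{s:h(As)\in\operatorname{ran}A'\},\qquad M'=\{y:h^{-1}(A'y)\in\operatorname{ran}A\},$$
which contain the supports of $s$ and $y$.

We first find closed product sets $K\subset M$ and $K'=T(K)$, and a point $c\in K$ such that each $c_j$ is approached within the factor $K_j$ from exactly one side.

Under (S2), take the supports of $s$ and $y$, which are products by independence. Let $c_j$ be a finite endpoint of a component of $\mathbb R\setminus K_j$. It is not isolated in $K_j$, because $s_j$ has no atom.

Under (S1), let $E$ be the open product set where the density $p_S$ is positive. Since $S\circ T$ is the identity on $E$, the map $T$ is a diffeomorphism from $E$ onto an open set $E'$. The output density is $p_Y=(p_S\circ S)\,|\det DS|$ on $E'$ and zero elsewhere. A boundary point $y$ of $E'$ lies in $M'$ and has $S(y)\notin E$, so $p_Y$ is continuous.

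By independence, $p_Y(y)p_Y(y')$ is unchanged when $y$ and $y'$ exchange one coordinate. This holds almost everywhere, and hence everywhere by continuity. Thus $E'$ is a product set, and its components are open boxes. Let $K$ be the closure of a component of $E$, so that $K'$ is the closure of a component of $E'$. Each side of $K$ has a finite endpoint $c_j$, because each density has a zero.

In both cases, put $J=DT(c)$ and $\Delta=\operatorname{diag}\big(h_i'((Ac)_i)\big)$. Differentiate $S(T(s))=s$ and $h(As)=A'T(s)$ at $c$, along each coordinate direction within $K$. This gives
$$DS(T(c))\,J=I,\qquad \Delta A=A'J.$$

Let $C$ be the closed convex cone generated by the limits of $(z-c)/\|z-c\|$ as $z\to c$ in $K$. Define $C'$ in the same way for $K'$ at $T(c)$. Differentiability of $T$ and $S$ gives $JC\subset C'$ and $J^{-1}C'\subset C$, so $C'=JC$.

The cone $C$ is an orthant. The cone $C'$ is a product of factors equal to $\{0\}$, a half-line or $\mathbb R$. It has an interior and contains no line, so it is also an orthant. Since $J$ maps edges to edges, it is a permutation matrix times a diagonal matrix.

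Finally, (1) reads $\Delta^{-1}h(As)=AJ^{-1}y$. Each component of $\Delta^{-1}h$ is a diffeomorphism with derivative one at some point, and so is increasing. ■

### Proof of Lemma 2

Fix $i$, and let $t_1<\dots<t_m$ be the values of $(Ad)_i$. By order equivalence, $(Ad')_i$ takes a single value $t_r'$ on the event $(Ad)_i=t_r$, and $t'_1<\dots<t'_m$.

Choose $\eta>0$ smaller than one third of every gap in both lists. Put $h_i(t)=t+t'_r-t_r$ on $[t_r-\eta,t_r+\eta]$. These intervals are disjoint, and their images are disjoint and in the same order. So $h_i$ extends to an increasing $C^\infty$ diffeomorphism of $\mathbb R$. Take $\rho$ such that $\rho\sum_j|a_{ij}|\le\eta$ in every row. ■

### Proof of Theorem 1

Throughout, $\xi$ is independent of the discrete variables. Its components are independent and centered, with $C^\infty$ densities supported in $[-\rho,\rho]$. We put $s=d+\xi$ and $y=d'+\xi$. We take $\rho$ so small that $s_j$ determines $(d_j,\xi_j)$ and $y_j$ determines $(d'_j,\xi_j)$.

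If $d$ and $d'$ are order equivalent and each has independent components, Lemma 2 provides a solution. The variables $\beta_t$ below are independent and uniform on $\{-1,1\}$.

*(a)* Take $d=\beta_1\mathbf e_1$ and $d'=2\beta_1\mathbf e_1$. Then $y_1=s_1+\beta_1$ has slope one on both pieces of the support of $s_1$, with different offsets. It is not affine in $s_1$, and it is independent of the other sources.

*(b)* After changing the sign of a source, assume $\operatorname{sgn}a_k=\operatorname{sgn}a_l$. Then
$$d=\beta_1\mathbf e_k,\qquad d'=\beta_1\mathbf e_l\tag{8}$$
are order equivalent. The output $y_l$ determines both $\beta_1$ and $\xi_l$, which no single source does.

To prove (3), let $\kappa$ bound $a_{ik}/a_{il}$ and its reciprocal over the rows where these entries are nonzero. Take $L\ge\kappa+1$ and $m\ge4n/\delta^2$, and put
$$d^{(r)}=\Big(\sum_{t\le m,\ t\ne r}L^t\beta_t\Big)\mathbf e_k+L^r\beta_r\mathbf e_l,\qquad r=1,\dots,m.\tag{9}$$
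In a row with $a_{ik}\neq0$, we have $(Ad^{(r)})_i=\sum_t\gamma_tL^t\beta_t$ with $\gamma_t\in\{a_{ik},a_{il}\}$. These coefficients have a common sign, and
$$\sum_{t'<t}|\gamma_{t'}|L^{t'}<\frac{\kappa}{L-1}|\gamma_t|L^t\le|\gamma_t|L^t.$$
So the row orders $(\beta_m,\dots,\beta_1)$ lexicographically, in a direction that does not depend on $r$. The other rows vanish. Hence all the $d^{(r)}$ are order equivalent.

Put $s^{(r)}=d^{(r)}+\xi$. Lemma 2 gives distortions $f^{(r)}$ with $f^{(r)}(As^{(r)})=As^{(1)}$ for every $r$. For small $\rho$, the standardized version of $s_l^{(r)}$ is within $\delta/2$ of $\beta_r$ in $L^2$. For standardized estimates, Bessel's inequality gives
$$\sum_r\sum_j\big(E[\hat s_j\beta_r]\big)^2\le n.$$
Some $r$ therefore has $|E[\hat s_j\beta_r]|\le\sqrt{n/m}\le\delta/2$ for all $j$, which proves (3).

*(c)* Let $\pi$ be the permutation of $\{-1,1\}^n$ that exchanges the two constant vectors and fixes all others. With $\odot$ denoting the componentwise product, put
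$$d=(v+\theta\mathbf e_1)\odot\beta,\qquad d'=(v-\theta\mathbf e_1)\odot\pi(\beta).$$
Both have independent components, because $\pi(\beta)$ is uniform.

By (4), all $a^0_{ij}$ and $v_j$ are nonzero. Also by (4), the numbers $(A^0(v\odot\beta))_i$ are distinct as $\beta$ varies, except that both constant vectors give zero. At $\beta=\pm(1,\dots,1)$,
$$(A^0d)_i=(A^0d')_i=\pm\theta a^0_{i1}.$$
For small $\theta>0$, each row of $A^0$ thus induces the same strict order through $d$ and through $d'$. With $\theta$ fixed, this remains true for all $A$ near $A^0$.

The output $y_1$ determines $\xi_1$, so it cannot be a function of $s_j$ for $j\neq1$. It also determines $\pi(\beta)_1$, which is not a function of $(\beta_1,\xi_1)$. So it is not a function of $s_1$ either. ■

### Proof of Lemma 3

If $b$ exists and $\operatorname{sgn}v=\operatorname{sgn}\alpha$, then $b^Tv>0$, so $v\notin V$.

Conversely, let $Z=\{i:\alpha_i=0\}$ and $W=\{v:v_Z=0\}$. The subspace $V\cap W$ misses the open orthant of $W$ that contains $\alpha$. By separation of convex sets, some nonzero $b^0\in W$ is orthogonal to $V\cap W$ and has $\alpha_ib_i^0\ge0$ for all $i$.

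Since $(V\cap W)^\perp=V^\perp+W^\perp$, we can change the coordinates of $b^0$ in $Z$ to obtain $b\perp V$. Then $b^T\alpha>0$, and we normalize. ■

### Proof of Lemma 4

Write $\alpha=a_k$, and take $b$ from Lemma 3. Let $Z=\{i:\alpha_i=0\}$ and $P=\{i:\alpha_ib_i>0\}$. The set $P$ is nonempty, and $b$ vanishes outside $P\cup Z$. Put
$$\lambda_i=b_i/\alpha_i>0\quad(i\in P),\qquad \langle x,u\rangle=\sum_{i\in P}\lambda_ix_iu_i.$$
Decompose $x=As=\alpha s_k+v$ and $u=h(x)=\alpha y_k+w$. Here $v$ is a function of $s_{-k}$, and $w$ is a function of $y_{-k}$.

*1) Two copies:* Let $\zeta=(x_Z,s_R)$. This is a function of $s_{-k}$. It is also a function of $y_{-k}$, since $x_i=h_i^{-1}(w_i)$ on $Z$ and $s_j=F_j^{-1}(y_j)$ on $R$. Given $\zeta$, therefore, $s_k$ keeps its law and remains independent of $s_{-k}$. The same holds for $y_k$ and $y_{-k}$.

Draw a copy $(s',y')$ of $(s,y)$ that has the same value of $\zeta$ and is conditionally independent of $(s,y)$ given $\zeta$. Then $s_k,s_k'$ are i.i.d. and independent of $(v,v')$. Likewise, $y_k,y_k'$ are i.i.d. and independent of $(w,w')$.

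The differences $v-v'$ and $w-w'$ vanish on $Z$. They are combinations of the columns outside $R\cup\{k\}$, so they are orthogonal to $b$. Hence
$$\langle\alpha,v-v'\rangle=\langle\alpha,w-w'\rangle=0.\tag{10}$$

*2) Exchange:* Define
$$\tilde x=\alpha s_k+v',\quad \bar x=\alpha s'_k+v,\quad \tilde u=\alpha y_k+w',\quad \bar u=\alpha y'_k+w.$$
Expanding and using (10), we get
$$\begin{aligned}&\langle\tilde x,\tilde u\rangle+\langle\bar x,\bar u\rangle-\langle x,u\rangle-\langle x',u'\rangle\\&\qquad=-(s_k-s_k')\langle\alpha,w-w'\rangle-(y_k-y_k')\langle\alpha,v-v'\rangle=0.\end{aligned}\tag{11}$$

Let $\phi_i$ be a primitive of $h_i$. Its convex conjugate $\phi_i^*$ is finite, because $h_i$ is onto. Put
$$\Phi(x)=\sum_{i\in P}\lambda_i\phi_i(x_i),\qquad \Psi(u)=\sum_{i\in P}\lambda_i\phi_i^*(u_i),$$
$$G(x,u)=\Phi(x)+\Psi(u)-\langle x,u\rangle.$$
By Young's inequality, $G\ge0$, with equality exactly when $u_i=h_i(x_i)$ for all $i\in P$. In particular, $G(x,u)=G(x',u')=0$ for our two copies. Together with (11), this gives
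$$0\le G(\tilde x,\tilde u)+G(\bar x,\bar u)=U_1+U_2,\tag{12}$$
where
$$U_1=\Phi(\tilde x)+\Phi(\bar x)-\Phi(x)-\Phi(x'),$$
$$U_2=\Psi(\tilde u)+\Psi(\bar u)-\Psi(u)-\Psi(u').$$

Exchanging $s_k$ and $s_k'$ preserves the law of $(s_k,s_k',v,v')$ and changes the sign of $U_1$. So $U_1$ has a symmetric law. The same argument with $y_k,y_k'$ applies to $U_2$.

The bounded variable $\arctan U_1-\arctan(-U_2)$ is nonnegative by (12), and it has mean zero by symmetry. Therefore $U_1+U_2=0$ almost surely, and so $G(\tilde x,\tilde u)=0$. For a fixed $i\in P$, this says
$$y_k=\frac{h_i(\alpha_is_k+v_i')-w_i'}{\alpha_i}\quad\text{almost surely.}\tag{13}$$

*3) Removing the conditioning:* Given $\zeta$, the pair $(s_k,y_k)$ is independent of $(v',w')$. By (13) and Fubini's theorem, for almost every $\zeta$ its conditional law is carried by the graph of an increasing function of the form (6).

On such a graph, the events $\{s_k\le t\}$ and $\{y_k\le t'\}$ are nested. The conditional distribution function is therefore
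$$\min\big\{\Pr(s_k\le t),\ \Pr(y_k\le t')\big\},$$
which does not depend on $\zeta$. The unconditional law equals this common conditional law, so it is carried by one such graph. ■

### Proof of Theorem 2

Apply Lemma 1. Then apply Lemma 4 to the columns in order, with $R$ the set of earlier ones. By (6), each $F_k$ is a $C^1$ diffeomorphism.

By continuity, $h_i(\sum_ja_{ij}s_j)=\sum_ja_{ij}F_j(s_j)$ on the product of the supports. These supports have no isolated points, so we may differentiate along each coordinate. If $a_{ik}a_{il}\ne0$ with $l\ne k$, we obtain
$$F_k'(s_k)=h_i'(x_i)=F_l'(s_l)$$
throughout the product. Hence $F_k'$ is constant on the support of $s_k$. ■

### Proof of Theorem 3

*(a)* A multiple of $a_2$ has the sign pattern of $a_1$ exactly when $\operatorname{sgn}a_1=\pm\operatorname{sgn}a_2$. The claim follows from Theorems 1(b) and 2. An invertible $2\times2$ matrix has no zero row, so for $p=2$ this equality is equivalent to $a_{11}a_{12}a_{21}a_{22}>0$.

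*(b)* If $\alpha$ is sign-isolated from $V$, apply Lemma 1 and then Lemma 4 with $R=\emptyset$.

Otherwise, choose $a_2\in V$ with the sign pattern of $\alpha$, complete it to a basis of $V$, and use (8) with $k=1$ and $l=2$. The output $y_1=\xi_1$ does not determine $s_1=\beta_1+\xi_1$. Every other output $y_j$ determines $\xi_j$, so it is not a function of $s_1$.

*(c)* Suppose that all sign vectors occur as rows, up to sign. These patterns are the L-matrices without zeros of [4], transposed. Let $z\ne0$ have $z_k=0$. Some row $i$ has $a_{ik}a_{ij}z_j<0$ for every $j$ with $z_j\ne0$. Then $a_{ik}(Az)_i<0$, so $\operatorname{sgn}Az\ne\operatorname{sgn}a_k$. The sign condition holds, and Theorem 2 applies.

Now suppose that neither $v\in\{-1,1\}^n$ nor $-v$ is a row of $\Sigma$. The open orthant prescribed by each row then meets $v^\perp$ in a nonempty relatively open set. For nonconstant $z$, the vector $v\odot z$ is not parallel to $v$, so (4) excludes only finitely many proper subspaces of $v^\perp$.

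We can therefore choose $A^0$ with pattern $\Sigma$ that satisfies $A^0v=0$ and (4). Nearby matrices of rank $n$ have pattern $\Sigma$, and they are unsafe by Theorem 1(c).

*(d)* If two columns have the same pattern up to sign, then $A$ is unsafe and fails the sign condition.

Otherwise, the columns occupy three of the four classes of sign vectors modulo $\pm1$. Change the signs of rows so that the missing class is that of $(1,1,1)$. After changing the signs and order of the columns, $A$ has a positive diagonal and negative off-diagonal entries. These operations affect neither safety nor the sign condition.

In this form, the off-diagonal cofactors $C_{ik}$ are positive. So in
$$\det A=a_{kk}C_{kk}+\sum_{i\ne k}a_{ik}C_{ik},\tag{14}$$
both terms of the last sum are negative. Since $r_{ik}=a_{ik}C_{ik}/\det A$, column $k$ satisfies (5) exactly when $C_{kk}<0$. The two remaining columns can always be taken in either order. Thus the sign condition holds exactly when some $C_{kk}<0$. This depends only on the signs of the minors, so Theorem 2 gives one implication.

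If all $C_{kk}>0$, the sign of every minor except the determinant is fixed. The construction in (c), with $v=(1,1,1)$, gives a singular $A^0$ with the same entry signs that satisfies (4). By (14), its diagonal cofactors are positive. A small change of $a^0_{11}$ then gives an unsafe matrix with either sign of the determinant.

*(e)* The event $\operatorname{sgn}a_1=\pm\operatorname{sgn}a_2$ has probability $2^{1-p}$, and Theorem 1(b) applies on it.

An $m$-dimensional subspace of $\mathbb R^p$ meets at most $2\sum_{j<m}\binom{p-1}{j}$ open orthants [6]. The pattern of $a_k$ is uniform on $\{-1,1\}^p$ and independent of the later columns. A union bound over $m=n-k=1,\dots,n-1$ shows that the sign condition fails with probability at most (7). ■

### Proof of Proposition 1

The $k$th diagonal entries of the Jacobians of $s\mapsto y$ and of its inverse are
$$J_1=\sum_ir_{ik}h_i'(x_i)>0,\qquad J_2=\sum_i\frac{r_{ik}}{h_i'(x_i)}>0.$$
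By (5) and the Cauchy–Schwarz inequality, $J_1J_2\ge1$.

A change of variable in one coordinate gives the conditional densities $p(y_k|s_{-k})=p(s_k)/J_1$ and $p(s_k|y_{-k})=p(y_k|y_{-k})/J_2$. Hence, almost surely,
$$\log\frac{p(y_k|s_{-k})}{p(y_k)}+\log\frac{p(s_k|y_{-k})}{p(s_k)}=\log\frac{p(y_k|y_{-k})}{p(y_k)}-\log(J_1J_2).$$
Each of the three log-ratios has an integrable negative part. Dropping the last term and taking expectations gives the first inequality. The second is the chain rule for mutual information. ■

### Proof of Proposition 2

Use the conventions of the proof of Theorem 1, with
$$d=L^2\beta_1\mathbf e_1+L\beta_2\mathbf e_2,\qquad d'=d+\beta_1\beta_2\mathbf e_3.$$
For large $L$, the four values of $(Ad)_i$ are more than $2|a_{i3}|$ apart. So $d$ and $d'$ are order equivalent, and Lemma 2 gives (2).

The variables $\beta_1,\beta_2,\beta_1\beta_2$ are pairwise independent, and hence so are the outputs. The output $y_3$ determines $\beta_1\beta_2$, which is independent of each single source. ■

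### Proof of Proposition 3

If the product is positive, take $s=d^{(1)}$ and $y=d^{(2)}$ in (9), with $m=3$ and no jitter. Then $y_k$ determines $\beta_1$ and $\beta_3$, which belong to different sources.

If the product is negative, sign changes let us assume that the $h_i$ are increasing and that $a_{22}$ is the only negative entry of $A$. Then $s_1$ increases strictly with both $x_1$ and $x_2$. The source $s_2$ increases strictly with $x_1$ and decreases strictly with $x_2$.

Let $A'=B^{-1}$. If $a'_{1j}a'_{2j}\ge0$ for every nonconstant output $y_j$, one point of the support maximizes both $x_1$ and $x_2$. This is impossible, because $s_2$ is nonconstant. If $a'_{1j}a'_{2j}\le0$ for every nonconstant output, one point maximizes $x_1$ and minimizes $x_2$. This is impossible, because $s_1$ is nonconstant.

After renumbering the outputs and changing their signs, $A'$ therefore has the sign pattern of $A$. It follows that $s_j$ increases strictly with $y_j$ when the other output is fixed.

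So $y_j$ takes at most as many values as $s_j$. The supports of $s$ and $y$ are product sets in bijection, so these numbers are equal for both $j$. There is only one increasing bijection between two finite sets of reals of the same size. Hence $s_j$ is an increasing function of $y_j$ alone. ■
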